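# Weak limits of kernel density estimators in $L^p$ spaces under arbitrary normalisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\widehat f_n$ be a kernel estimator of a density $f$ on $\mathbb R^d$, with a kernel in $L^p$ and a nonrandom bandwidth tending to 0, and let $f_n$ be its mean. In a space $L^p(\mathbb R^d,\mu)$ with bounded weight, $1\le p<\infty$, any weak limit of $r_n(\widehat f_n-f_n)$ is known to vanish when $r_n$ is nonrandom and $o(\sqrt n)$. Assuming only that $\mu(f>0)>0$, we treat every normalisation $r_n$, random or not. The process converges if and only if $r_n\rho_n\to0$ in probability, for an explicit sequence $\rho_n$, and the limit is then 0. When $\mu(f>0)=0$, Gaussian limits can occur. For $p=2$, and for $p<2$ under a tail condition, we characterise the pairs $(f,\mu)$ for which some kernel, bandwidth and nonrandom centring and normalisation produce one. For $p>2$ we do the same for subsequential limits and kernels bounded away from 0 near the origin. Finally, for lower semicontinuous weights with $\mu(f>0)>0$, the only possible limit of the stochastic error remains 0 for every data-driven bandwidth tending to 0 in probability.

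**AMS Subject Classifications:** 62G07, 62G20, 60F17, 60B12.

**Keywords:** Kernel density estimator, weak convergence, $L^p$ space, random normalisation, data-driven bandwidth.

## 1 Introduction

Consider independent observations $X_1,X_2,\ldots$ distributed as a random vector $X$ with law $P$ and density $f$ on $\mathbb R^d$. A kernel is an integrable function $K$ with $\int K=1$. Write $K_h(u)=h^{-d}K(u/h)$ and let $P_n$ be the empirical measure. For a bandwidth $h=h_n\to0$, the estimator of Rosenblatt (1956) and Parzen (1962) and its mean are
$$\widehat f_n=K_h*P_n=\frac1n\sum_{i=1}^nK_h(\cdot-X_i),\qquad f_n=K_h*f.$$
We ask when $r_n(\widehat f_n-f_n)$ has a weak limit in $L^p(\mu)=L^p(\mathbb R^d,\mu)$, where $d\mu=w\,dx$.

Much is known about the norm of this process. Csörgő and Horváth (1988) proved central limit theorems for it. Moment bounds can be found in Bretagnolle and Huber (1979), Mason (2009) and Goldenshluger and Lepski (2011).

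For the process itself, Nishiyama (2011), extending Ruymgaart (1998), showed that 0 is the only possible limit in $L^2(\mathbb R^d)$ when $r_n$ is nonrandom and $r_n/\sqrt n\to0$. Theorem 1 of Stupfler (2014) extends this to $1\le p<\infty$ and bounded $w$. Stupfler (2016) gives a counterpart in the uniform topology with the same restriction on $r_n$. Theorems 2 and 3 of Stupfler (2014) locate the threshold for convergence at $r_n=\sqrt{nh^d}$. They require a bounded density and a lower bound on $w$ or, locally, on $f$. If $p\ne2$ they also require a bounded kernel and $nh^d\to\infty$, with further support and tail conditions if $p<2$.

This paper goes beyond these results in three ways.

- Theorem 1 decides convergence for every normalisation, even a random one, and every nonrandom centring. It keeps the basic assumptions that $K\in L^p$ and $w$ is bounded, and adds only $\mu(f>0)>0$, which is automatic for Lebesgue measure. The threshold is not always $\sqrt{nh^d}$.
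- Theorem 2 shows that the restriction $r_n=o(\sqrt n)$ cannot simply be deleted, because Gaussian limits exist for some pairs $(f,\mu)$. It characterises these pairs, subject to a tail condition if $p<2$, and for subsequential limits and kernels bounded away from 0 near the origin if $p>2$.
- Theorem 3 allows the bandwidth, and even the kernel, to depend on the data, when $w$ is lower semicontinuous and $\mu(f>0)>0$.

The identification of a limit through fixed test functions is taken from Nishiyama (2011) and Stupfler (2014). Our main additional ingredient is a small ball estimate, obtained by applying inequalities of Hoffmann-Jørgensen (1974) and Kanter (1976) to blocks of the sample.

Section 2 contains the three theorems and their proofs. Section 3 evaluates the threshold for Lebesgue measure. The lemmas are collected in the Appendix.

## 2 Main results

Unless otherwise stated, $1\le p<\infty$, the measure $d\mu=w\,dx$ is nonzero with $w$ bounded, $K$ is a kernel in $L^p(\mathbb R^d)$, and $h=h_n\to0$ is nonrandom. A *normalisation* is any sequence $(r_n)$ of nonnegative random variables, which may depend on the sample. A *centring* is a nonrandom sequence $(c_n)$ in $L^p(\mu)$. Weak limits are Borel measurable. Since $L^p(\mu)$ is Polish, weakly convergent sequences are tight.

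We write $\|\cdot\|$ for the norm of $L^p(\mu)$, $\|\cdot\|_p$ for that of $L^p(\mathbb R^d)$, $|A|$ for Lebesgue measure and $B(x,t)$ for open balls. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants. Put
$$N=nh^d,\qquad S_n=\widehat f_n-f_n,\qquad \xi_i=K_h(\cdot-X_i).$$
Primes refer to an independent copy of the sample. The $\varepsilon_i$ are independent symmetric signs, independent of both samples.

Fix $\kappa>0$ and a bounded Borel set $D$ with $|D|>0$ on which $|K|\ge\kappa$. The function $\eta(v)=\sup\{P(A):|A|\le v\}$ tends to 0 as $v\to0$, and for all $x$ and $M>0$,
$$\mathbb P(|K_h(x-X)|>M)\le\eta(\|K\|_1/M).\tag{1}$$

Let $\Phi(u)=u^2$ for $0\le u\le1$ and $\Phi(u)=u^p$ for $u>1$. The threshold is given by
$$\rho_n=\|\sigma_n\|,\qquad \sigma_n(x)=\inf\left\{t>0:\ n\,\mathbb E\,\Phi\!\left(\frac{|K_h(x-X)|}{nt}\right)\le1\right\}.$$
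We also set $\psi(\lambda)=\Phi(\sqrt\lambda)$. This function is increasing and satisfies $\psi(a\lambda)\asymp\psi(\lambda)$ for each fixed $a>0$. Let
$$\tau_n=\frac{\psi(N)^{1/p}}N=\begin{cases}N^{-1/2}&\text{if }N\ge1,\\ N^{1/p-1}&\text{if }N<1.\end{cases}$$
Our main hypothesis is

**(H)** $\mu(\{f>0\})>0$.

Under (H), Lemma 4 gives $\rho_n\ge c\tau_n$ for large $n$. We first show that $S_n$ has size $\rho_n$ and cannot concentrate on a smaller scale around any function.

**Proposition 1.** *We have $\mathbb E\|S_n\|^p\le C\rho_n^p<\infty$. If* (H) *holds, then*
$$\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ \sup_{g\in L^p(\mu)}\mathbb P(\|S_n-g\|\le\epsilon\rho_n)=0.$$

**Proof of Proposition 1.** Write $[Y]=(\mathbb E\|Y\|^p)^{1/p}$ and $R_n=n^{-1}\sum_{i\le n}\varepsilon_i\xi_i$. Integrating Lemma 2 with respect to $\mu$ gives
$$[R_n]\asymp\rho_n.\tag{2}$$
The left side is finite because $K\in L^p$, and symmetrisation gives $[S_n]\le2[R_n]$. This proves the first claim.

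Let $T_k=n^{-1}\sum_{i\le k}(\xi_i-\xi_i')$. By Jensen's inequality and symmetry,
$$\Big[n^{-1}\sum_{i\le n}\varepsilon_i(\xi_i-f_n)\Big]\le[T_n].$$
Khintchine's inequality then yields $[R_n]\le[T_n]+C\|f_n\|/\sqrt n$. By (2) and Lemma 4(iii), there is $c_1>0$ such that $[T_n]\ge c_1\rho_n$ for large $n$.

Fix an integer $m$ and let $k=\lfloor n/m\rfloor$. By Lemma 4(ii), the summands of $T_n$ have norm at most $2\omega_n=o(\rho_n)$. Since $[T_n]\le m[T_k]+2m\omega_n$, we have $[T_k]\ge c_1\rho_n/(2m)$ for large $n$. With $t=c_1\rho_n/(20m)$, Lemma 3(i) therefore forces $\mathbb P(\|T_k\|>t)>\theta_p$ for large $n$.

Now $T_n$ is the sum of $m$ independent copies of $T_k$ and an independent symmetric remainder. By Lemma 3(ii), for every $g$,
$$\mathbb P(\|S_n-g\|\le t/2)^2\le\mathbb P(\|T_n\|\le t)\le\tfrac32(1+m\theta_p)^{-1/2}.$$
As $m$ is arbitrary, the result follows. ■

**Theorem 1.** *Assume* (H). *Let $(r_n)$ be any normalisation and $(c_n)$ any centring. Then $r_n(\widehat f_n-c_n)$ converges weakly to $G$ in $L^p(\mu)$ if and only if*
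$$r_n\rho_n\to0\ \text{ in probability}\qquad\text{and}\qquad r_n(f_n-c_n)\to G\ \text{ weakly}.$$
*In particular, $r_n(\widehat f_n-f_n)$ has a weak limit if and only if $r_n\rho_n\to0$ in probability, and this limit is 0.*

**Proof of Theorem 1.** Let $Y_n=r_n(\widehat f_n-c_n)$. If $r_n\rho_n\to0$ in probability, then $r_nS_n\to0$ in probability by Proposition 1. By Slutsky's lemma, it thus suffices to show that tightness of $(Y_n)$ implies $r_n\rho_n\to0$ in probability.

Fix $\delta>0$. Proposition 1 provides $\epsilon>0$ such that
$$\sup_g\mathbb P(\|S_n-g\|\le2\epsilon\rho_n)\le\delta\quad\text{for large }n.$$
Lemma 1(i) provides an averaging operator $\Pi$ such that
$$\mathbb P(\|(I-\Pi)Y_n\|>\epsilon\delta)\le\delta\quad\text{for all }n.$$
With the nonrandom function $g_n=(I-\Pi)(c_n-f_n)$, we have
$$(I-\Pi)(\widehat f_n-c_n)=S_n-g_n-\Pi S_n.$$
Lemmas 1(ii) and 4(i) give $\|\Pi S_n\|=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\rho_n)$. Hence, with probability at least $1-2\delta-o(1)$,
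$$\epsilon r_n\rho_n\le\|(I-\Pi)Y_n\|\le\epsilon\delta.$$
So $\limsup_n\mathbb P(r_n\rho_n>\delta)\le2\delta$ for every $\delta>0$. ■

Each of the hypotheses (H3a) and (H3b) of Stupfler (2014) implies (H). Theorems 2 and 3 of that paper thus correspond to cases in which $\rho_n\asymp(nh^d)^{-1/2}$. If $f\in L^p(\mu)$, the choice $c_n=f$ shows that any limit of $r_n(\widehat f_n-f)$ comes from the bias alone, with no smoothness assumption on $f$.

The vanishing of the limit extends to unbounded weights and to $p=\infty$, where weak convergence is understood with outer expectations.

**Corollary 1.** *Let $1\le p\le\infty$, let $w$ be any finite nonnegative Borel function such that* (H) *holds, and let $K$ be any kernel. For any normalisation, if $r_nS_n$ takes values in $L^p(\mu)$ and converges weakly there, then its limit is 0.*

**Proof of Corollary 1.** Let $v(x)=e^{-|x|}/(1+w(x))$ and $d\nu=v\,d\mu$. The function $v$ belongs to every $L^q(\mu)$, $1\le q\le\infty$. So the identity map from $L^p(\mu)$ to $L^1(\nu)$ is continuous and injective. Since $\nu$ has a bounded density and satisfies (H), Theorem 1 applies in $L^1(\nu)$. ■

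Some condition such as (H) is needed. Take $d=1$, $f=\mathbb 1_{[0,1]}$, $w=\mathbb 1_{[2,3]}$ and the Cauchy kernel. Then $h^{-1}K_h(u)\to1/(\pi u^2)$ uniformly on $[1,3]$. By Rosenthal's inequality, $(\sqrt n/h)S_n$ differs by $o_{\mathbb P}(1)$ from
$$x\mapsto\frac{\sqrt n}\pi\int(x-y)^{-2}\,d(P_n-P)(y),$$
which has a nonzero Gaussian limit by Lemma 3(iii).

To find the exact condition, put
$$V(n,t)=t^{-dp}\int P_n(B(x,t))^{p/2}\,d\mu(x)$$
and consider the following statements, which involve only $f$, $\mu$ and $p$.

**(C1)** $\displaystyle\liminf_{n\to\infty,\ t\to0}\mathbb E\min\{1,V(n,t)\}>0$.

**(C2)** $\displaystyle\liminf_{t\to0}\mathbb E\min\{1,t^{-dp}\mu(B(X,t))\}>0$.

**(T)** $\int P(B(x,R))^{p/2}\,d\mu(x)<\infty$ for every $R>0$.

Let $V_i=t^{-dp}\mu(B(X_i,t))$. Since $V(n,t)\le\sum_{i\le n}V_i$, (C1) implies (C2). If $p\le2$, then also $V(n,t)\ge n^{-1}\sum_{i\le n}V_i$, so by concavity **(C1) and (C2) are equivalent for $p\le2$**. By Lebesgue's differentiation theorem, (H) implies (C2), and the two are equivalent for $p=1$. The tail condition (T) holds if $p\ge2$, if $\mu$ is finite, or if $f$ has compact support.

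**Theorem 2.**

(i) *Assume* (C1). *If $p>2$, assume also that $|K|$ is bounded away from 0 near the origin. Let $(r_n)$ be a normalisation and $(c_n)$ a centring. If $r_n(\widehat f_n-c_n)$ converges weakly to $G$ along a subsequence, then $r_n/\sqrt n\to0$ in probability along it. Moreover, $G=0$ if $c_n=f_n$, and $G$ is nonrandom if the $r_n$ are nonrandom.*

(ii) *Assume that* (T) *holds and* (C1) *fails. Then there are a bounded, continuous, radially nonincreasing probability density $K$ and nonrandom sequences $h_n\to0$, $(r_n)$ and $(c_n)$ such that $r_n(\widehat f_n-c_n)$ converges weakly, along a subsequence, to a nonzero centred Gaussian element of $L^p(\mu)$. If* (C2) *fails, the whole sequence can be made to converge. If in addition $f\in L^p(\mathbb R^d)$, one may take $c_n=f_n$.*

**Proof of Theorem 2.** We use twice the elementary fact that
$$0\le Y\le b\ \text{ and }\ \mathbb EY\ge2\beta b\quad\Longrightarrow\quad\mathbb P(Y\ge\beta b)\ge\beta.\tag{3}$$
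The proof of (i) has three steps. When $p>2$, take $D$ to be a ball centred at 0.

*Step 1.* Let $V_D=h^{-dp}\int P_k(x-hD)^{p/2}\,d\mu(x)$. We claim that, for some $\gamma>0$, all large $k$ and all small $h$,
$$\mathbb P(V_D\ge\gamma)\ge\gamma.\tag{4}$$
For $p>2$ this is (C1). For $p\le2$, concavity gives
$$\mathbb E\min\{1,V_D\}\ge\mathbb E\min\{1,h^{-dp}\mu(X+hD)\},$$
and it suffices to bound the right side from below.

Let $D\subset B(0,R)$, and let $U$ be uniform on $B(0,R+1)$ and independent of $X$. Each point of $B(y,h)$ lies in $y+hU+hD$ with probability $2\beta:=|D|/|B(0,R+1)|$. Applying (3) to the $\mu$-measure of the intersection of these two sets gives
$$\mathbb P\big(\mu(y+hU+hD)\ge\beta\mu(B(y,h))\big)\ge\beta.$$
By (C2), there is $\alpha>0$ with $\mathbb P(\mu(B(X,h))\ge\alpha h^{dp})\ge\alpha$ for small $h$. Hence
$$\mathbb P\big(\mu(X+hU+hD)\ge\alpha\beta h^{dp}\big)\ge\alpha\beta.$$
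The law of $X+hU$ tends to that of $X$ in total variation, so (4) follows.

*Step 2.* For an averaging operator $\Pi$, put $Z_i=(I-\Pi)(\xi_i-\xi_i')$. We claim that there is $\theta>0$, not depending on $\Pi$, such that
$$\mathbb P\Big(\Big\|\sum_{i\le k}Z_i\Big\|>\theta\sqrt k\Big)\ge\theta\tag{5}$$
for all large $k$ and all $h$ below a bound depending on $\Pi$.

Call $i$ good for $x$ if $x\in X_i+hD$ and $|\xi_i'(x)|\le\kappa h^{-d}/2$. For such $i$ and small $h$, Lemma 1(ii) gives
$$|Z_i(x)|\ge\kappa h^{-d}/2-2C_\Pi\ge\kappa h^{-d}/4.$$
Define $V'$ like $V_D$, with $P_k(x-hD)$ replaced by the proportion of indices $i\le k$ that are good for $x$. Then $V'\le V_D$ and
$$J:=\int\Big(\frac1k\sum_{i\le k}Z_i^2\Big)^{p/2}d\mu\ge(\kappa/4)^pV'.$$

Condition on $X_1,\ldots,X_k$ and fix $x$. For small $h$, by (1), an index with $x\in X_i+hD$ fails to be good with probability at most $1/4$. By Markov's inequality, at least half of these indices are good with probability at least $1/2$. The conditional mean of $V'$ is therefore at least $2^{-1-p/2}V_D$. By (3) and (4), $\mathbb P(J\ge c)\ge c$, with $c$ independent of $\Pi$.

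Finally, $(Z_i)$ has the same law as $(\varepsilon_iZ_i)$. Let $Y=\|k^{-1/2}\sum_{i\le k}\varepsilon_iZ_i\|^p$. Given $(Z_i)$, the inequalities of Khintchine and Minkowski show that $Y$ has mean at least $cJ$ and second moment at most $CJ^2$. The Paley–Zygmund inequality yields (5).

*Step 3.* Let $Y_n=r_n(\widehat f_n-c_n)$. Suppose that $\mathbb P(r_n\ge\delta\sqrt n)\ge2\delta$ for some $\delta>0$ and infinitely many $n$ in the subsequence. Choose $m$ with $\frac32(1+m\theta)^{-1/2}<\delta^2$, and let $\epsilon=\theta/\sqrt{2m}$. By Lemma 1(i), choose $\Pi$ such that $\mathbb P(\|(I-\Pi)Y_n\|>\epsilon\delta/2)\le\delta$ along the subsequence. For those infinitely many $n$,
$$\mathbb P\big(\sqrt n\,\|(I-\Pi)(\widehat f_n-c_n)\|\le\epsilon/2\big)\ge\delta.$$
Taking two independent samples gives $\mathbb P(\|\sum_{i\le n}Z_i\|\le\epsilon\sqrt n)\ge\delta^2$.

On the other hand, split the sum into $m$ blocks of length $k=\lfloor n/m\rfloor$ and a remainder. For large $n$ we have $\epsilon\sqrt n\le\theta\sqrt k$. Then (5) and Lemma 3(ii) bound the same probability by $\frac32(1+m\theta)^{-1/2}<\delta^2$, a contradiction.

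Thus $r_n/\sqrt n\to0$ in probability along the subsequence. By Lemma 1(ii), $r_n\Pi S_n\to0$ in probability for every $\Pi$. So $\Pi G$ is the weak limit of $r_n\Pi(f_n-c_n)$. It is 0 if $c_n=f_n$, and nonrandom if the $r_n$ are. Taking $\Pi=\Pi_l$ from Lemma 1 and letting $l\to\infty$ proves (i).

We turn to (ii). The kernel will have a component which, after rescaling by $h_n$, is a small multiple of a fixed kernel $L$ and dominates all other components in $L^p(\mu)$.

Choose $R$ such that $\mu\{x:P(B(x,R))>0\}>0$, and let $L$ be the probability density proportional to $(R-|u|)_+$. By (T) and Lemma 3(iii),
$$W_n=\sqrt n\,L*(P_n-P)$$
converges weakly to a centred Gaussian element. This element is nonzero: spheres are $P$-null, so $L(x-X)$ has positive variance whenever $P(B(x,R))>0$.

Set $a_1=b_1=n_1=1$. At stage $j\ge2$, put
$$a_j=\frac{a_{j-1}}{2n_{j-1}},\qquad M^{(j)}=\sum_{i<j}a_iL_{1/b_i}.$$
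We claim that there are $n_j>n_{j-1}$, $b_j\in(0,b_{j-1}/2]$ and a nonrandom $g_j\in L^p(\mu)$ such that
$$\mathbb P\Big(\sqrt{n_j}\,\big\|M^{(j)}_{b_j}*P_{n_j}-g_j\big\|>a_j/j\Big)\le1/j.\tag{6}$$

Indeed, $M=M^{(j)}$ is bounded and vanishes outside some ball $B(0,R')$. Hence, for $b=t/R'$,
$$|M_b(u)|\le C_j\,t^{-d}\,\mathbb 1_{\{|u|<t\}}.\tag{7}$$
Since (C1) fails, $V(m,t)\to0$ in probability along a sequence of pairs with $m\to\infty$ and $t\to0$. By (7) and Khintchine's inequality,
$$\mathbb E\Big(\Big\|m^{-1/2}\sum_{i\le m}\varepsilon_iM_b(\cdot-X_i)\Big\|^p\ \Big|\ X_1,\ldots,X_m\Big)\le C_j'\,V(m,t).$$
The sum inside the norm, with its factor $m^{-1/2}$, thus tends to 0 in probability. The same holds for the second sample, so by symmetry $\sqrt m\,M_b*(P_m-P_m')\to0$ in probability. Go far enough along the sequence and fix a suitable value of the second sample by Fubini's theorem. This gives (6).

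If (C2) fails, (7) shows directly that $\|M_b(\cdot-X)\|\to0$ in probability along a sequence $b\to0$. We may then take $n_j=j$ and $g_j=0$. In this case (H) fails too. If moreover $f\in L^p(\mathbb R^d)$, then $\|M_b*f\|\to(\int M)\|f\|=0$, so we may take $g_j=M^{(j)}_{b_j}*f$ instead.

Now let $a=\sum_ia_i\le2$ and
$$K=a^{-1}\sum_{i\ge1}a_iL_{1/b_i},\qquad h_n=b_j\quad\text{for }n_j\le n<n_{j+1}.$$
The series converges uniformly, so $K$ has the stated properties. Furthermore,
$$aK_{b_j}=M^{(j)}_{b_j}+a_jL+U_j,\qquad U_j=\sum_{i>j}a_iL_{b_j/b_i}.$$
As $b_j/b_i\ge1$ for $i>j$, we have $\|U_j\|_p\le2a_{j+1}\|L\|_p=a_j\|L\|_p/n_j$. For $n=n_j$, take
$$r_n=a\sqrt n/a_j,\qquad c_n=a^{-1}(g_j+a_jL*f+U_j*f).$$
By (6), $r_n(\widehat f_n-c_n)=W_n+o_{\mathbb P}(1)$ along $(n_j)$. When $g_j=M^{(j)}_{b_j}*f$, we have $c_n=f_n$. This proves (ii). ■

**Remark.** Suppose that $f$ is continuous almost everywhere and (H) fails. Then almost surely some ball around $X$ is $\mu$-null, so (C2) fails. Under (T), hypothesis (H) is therefore necessary and sufficient to exclude random limits under nonrandom normalisation, for such densities and every $p\in[1,\infty)$. For $p=1$ the same holds for every density.

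In general the answer depends on $p$. Take $d=1$ and
$$O=\bigcup_{k\ge1}\bigcup_{j\in\mathbb Z}\Big(\frac j{2^k},\ \frac j{2^k}+\frac1{4k^22^k}\Big),\qquad F=[0,1]\setminus O.$$
The set $F$ is closed and nowhere dense, and $|F|\ge1-\pi^2/24>0$. Let $f$ be uniform on $F$ and $w=\mathbb 1_O$. Then (H) fails, but $\mu(B(x,t))\ge ct/\log^2(1/t)$ for all $x$ and small $t$. So $r_nS_n$ can have a nonzero Gaussian limit in $L^1(\mu)$, whereas its only possible limit in $L^p(\mu)$ is 0 for $1<p\le2$.

When (H) fails, we do not claim that (C1) is necessary without (T), or that it is sufficient for all kernels if $p>2$.

We next let the smoothing depend on the data. Consider random elements $L_n$ of $L^1(\mathbb R^d)$, with any dependence on the sample, such that

**(A)** $\int L_n=1$, $\|L_n\|_1=O_{\mathbb P}(1)$, and $\int_{|u|>\delta}|L_n(u)|\,du\to0$ in probability for every $\delta>0$.

This covers $L_n(u)=|\det H_n|^{-1}K(H_n^{-1}u)$ for any kernel $K$ and any random invertible matrices $H_n$ tending to 0 in probability. The stochastic error of the estimator $L_n*P_n$ is $\Delta_n=L_n*(P_n-P)$.

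**Theorem 3.** *Let $1\le p\le\infty$, let $w$ be finite and lower semicontinuous, not necessarily bounded, and assume* (H) *and* (A). *For any normalisation, if $r_n\Delta_n$ takes values in $L^p(\mu)$ and converges weakly there to $G$, then $G=0$ almost surely.*

**Proof of Theorem 3.** We first compare $\Delta_n$ with the unsmoothed empirical process, a classical device for nonrandom kernels (van der Vaart, 1994; Giné and Nickl, 2008). For $\varphi\in C_c^\infty(\mathbb R^d)$, let
$$e_n(t)=\sqrt n\int\varphi(y+t)\,d(P_n-P)(y).$$
For every $s$ we have $\mathbb E|\sqrt n\int e^{is\cdot y}\,d(P_n-P)(y)|\le1$. By Fourier inversion, the supremum norm and the Lipschitz constant of $e_n$ have bounded expectations. Splitting the integral below at $|t|=\delta$, using (A) and letting $\delta\to0$ gives
$$\sqrt n\int\Delta_n\varphi\,dx=\int L_n(t)e_n(t)\,dt=e_n(0)+o_{\mathbb P}(1).\tag{8}$$

The set $\Omega=\{w>0\}$ is open, and $w$ is bounded away from 0 on its compact subsets. By (H), there is a ball $B$ with closure in $\Omega$ and $\alpha=P(B)>0$. Cut $B$ into $m$ disjoint open slabs of probability $\alpha/m$. In the $j$-th slab, choose a smooth compactly supported $\varphi_j$ with $0\le\varphi_j\le1$ and $\int\varphi_j^2\,dP\ge\alpha/(2m)$.

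By (8) and the central limit theorem, the vector $(\sqrt n\int\Delta_n\varphi_j\,dx)_{j\le m}$ converges in law to $(Z_j-Z_0\int\varphi_j\,dP)_{j\le m}$. Here $Z_0,Z_1,\ldots,Z_m$ are the values at $1,\varphi_1,\ldots,\varphi_m$ of an isonormal Gaussian process on $L^2(P)$. In particular, $Z_1,\ldots,Z_m$ are independent, with variances at least $\alpha/(2m)$. For every $A>0$,
$$\limsup_n\mathbb P\Big(\sqrt n\int_B|\Delta_n|\,dx\le A\Big)\le\mathbb P\Big(\sum_{j=1}^m|Z_j|-|Z_0|\le A\Big).$$
The right side tends to 0 as $m\to\infty$. So $\sqrt n\int_B|\Delta_n|\,dx\to\infty$ in probability.

The map $g\mapsto\int_B|g|\,dx$ is continuous on $L^p(\mu)$, so $r_n\int_B|\Delta_n|\,dx=O_{\mathbb P}(1)$. Hence $r_n/\sqrt n\to0$ in probability. By (8), $\int G\varphi\,dx=0$ almost surely for each $\varphi\in C_c^\infty(\Omega)$. Apply this to the countably many rational translates and dilates of a mollifier that are supported in $\Omega$. It follows that, almost surely, $G=0$ almost everywhere on $\Omega$. ■

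**Remark.** Theorem 3 fails for general bounded weights. With $F$ as above, let $f$ be uniform on $F$ and $w=\mathbb 1_F$. Since $F$ is nowhere dense, some rational interval $I\subset(0,1/n)$ satisfies $(X_i+I)\cap F=\emptyset$ for all $i\le n$. Let $L_n$ be the uniform density on the first such interval in a fixed enumeration. Then (A) holds, and $\Delta_n=-L_n*f\to-f$ in $L^p(\mu)$ for $p<\infty$.

For Lebesgue measure we also obtain a necessary condition on the rate.

**Corollary 2.** *Let $\mu$ be Lebesgue measure, $1\le p<\infty$ and $K\in L^p$. Let $\widehat h>0$ be a random bandwidth with $\widehat h=O_{\mathbb P}(h_n)$. If $r_nK_{\widehat h}*(P_n-P)$ converges weakly in $L^p(\mathbb R^d)$, then $r_n\tau_n\to0$ in probability. In particular, if also $h_n=O_{\mathbb P}(\widehat h)$ and $nh_n^d\to\infty$, then $(n\widehat h^d)^{1/2}K_{\widehat h}*(P_n-P)$ has no weak limit.*

**Proof of Corollary 2.** We use the local inversion argument of Wiener (1932). Take Schwartz functions $\varphi$ and $\chi$ such that $\int\varphi=1$ and the Fourier transform of $\chi$ equals 1 on the support of that of $\varphi$. There is $t_0>0$ such that $v=\chi-K_t*\chi$ satisfies $\|v\|_1\le1/2$ for all $t\le t_0$. Then
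$$g=\varphi+\varphi*v+\varphi*v*v+\cdots$$
satisfies $\|g\|_1\le2\|\varphi\|_1$, and taking Fourier transforms shows that $K_t*g=\varphi$.

Fix $A>0$ and let $b=Ah_n/t_0$. On the event $\{\widehat h\le Ah_n\}$, rescaling and Young's inequality give
$$\|\varphi_b*(P_n-P)\|_p\le2\|\varphi\|_1\,\|K_{\widehat h}*(P_n-P)\|_p.$$
Put $r_n'=r_n\mathbb 1_{\{\widehat h\le Ah_n\}}$. By Theorem 3, $r_n'\varphi_b*(P_n-P)\to0$ in probability. Theorem 1 and Lemma 4(i), for the kernel $\varphi$ and the bandwidth $b\asymp h_n$, give $r_n'\tau_n\to0$ in probability. It remains to let $A\to\infty$. ■

## 3 The critical rate

In this section $\mu$ is Lebesgue measure, and we assume that
$$\sum_{j\in\mathbb Z^d}\big\|K\mathbb 1_{j+[0,1)^d}\big\|_{\max(p,2)}<\infty.\tag{9}$$
This holds, for instance, if $|K(u)|\le C(1+|u|)^{-d-\delta}$ for some $\delta>0$. The order of $\rho_n$ is then the same for all such kernels. Below, $Q$ runs through the cubes $h(j+[0,1)^d)$, $j\in\mathbb Z^d$.

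**Proposition 2.** *Under* (9), *for every density $f$,*
$$\rho_n^p\asymp\frac{h^d}{(nh^d)^p}\sum_Q\psi(nP(Q)),$$
*with constants depending only on $K$, $p$ and $d$.*

**Proof of Proposition 2.** Write $\zeta_i=K((x-X_i)/h)$ and $m(x)=\mathbb E|\sum_{i\le n}\varepsilon_i\zeta_i|^p$. By (2), $N^p\rho_n^p\asymp\int m(x)\,dx$. The $p$-th root of this integral is countably subadditive in $K$ and is unchanged when $K$ is translated. By (9), the upper bound reduces to showing that
$$\int m(x)\,dx\le C\|K\|_{\max(p,2)}^p\,h^d\sum_Q\psi(nP(Q))$$
for any function $K$ vanishing outside $[0,1)^d$.

Let $Q^*$ be the union of $Q$ and its neighbours, and $\lambda=nP(Q^*)$. For $x\in Q$, the variable $\zeta_i$ vanishes unless $X_i\in Q^*$. Thus, for $q=\max(p,2)$,
$$h^{-d}\int_Qn\mathbb E|\zeta_1|^q\,dx\le\|K\|_q^q\,\lambda.$$
If $p\ge2$, the inequalities of Rosenthal and Hölder give
$$m(x)\le Cn\mathbb E|\zeta_1|^p\,(1+\lambda^{p/2-1}).$$
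If $p<2$, the sum vanishes outside an event of probability at most $\min(1,\lambda)$, and Hölder's inequality gives
$$m(x)\le(n\mathbb E\zeta_1^2)^{p/2}\min(1,\lambda)^{1-p/2}.$$
Integrating, with Jensen's inequality in the second case, we get $\int_Qm\le C\|K\|_q^ph^d\psi(\lambda)$. The upper bound follows because $\sum_Q\psi(nP(Q^*))\le C\sum_Q\psi(nP(Q))$.

For the lower bound, take $D$ inside one cube $j+[0,1)^d$. The function $\lambda_Q(x)=nP(Q\cap(x-hD))$ is at most $nP(Q)$ and has integral $nP(Q)h^d|D|$. It vanishes outside the cube $Q+h(j+[0,1)^d)$, of side $2h$. So $\lambda_Q\ge2^{-d-1}|D|\,nP(Q)$ on a set of measure at least $h^d|D|/2$. Each point belongs to at most $2^d$ of these larger cubes, whence
$$\int\psi(nP(x-hD))\,dx\ge2^{-d}\sum_Q\int\psi(\lambda_Q(x))\,dx\ge ch^d\sum_Q\psi(nP(Q)).$$
Inequality (10) in the Appendix finishes the proof. ■

We can now say exactly when the usual threshold is correct. Upper bounds of order $(nh^d)^{-1/2}$ under integrability conditions on $f$ are classical (Bretagnolle and Huber, 1979; Mason, 2009).

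**Corollary 3.** *Let $\mu$ be Lebesgue measure and assume* (9).

(i) *If $p\ge2$ and $nh^d\to\infty$, then $\rho_n\asymp(nh^d)^{-1/2}$ if and only if $f\in L^{p/2}(\mathbb R^d)$.*

(ii) *If $p<2$, then $\rho_n\asymp(nh^d)^{-1/2}$ for every sequence $h\to0$ with $nh^d\to\infty$ if and only if $\sum_jP(j+[0,1)^d)^{p/2}<\infty$.*

**Proof of Corollary 3.** The lower bound always holds by Lemma 4(i). Put $A(h)=h^{d(1-p/2)}\sum_QP(Q)^{p/2}$.

For $p\ge2$, Proposition 2 reads $N^{p/2}\rho_n^p\asymp N^{1-p/2}+A(h)$. Jensen's inequality, Lebesgue's differentiation theorem and Fatou's lemma give $A(h)\to\int f^{p/2}\in(0,\infty]$. This proves (i).

For $p<2$, Proposition 2 reads
$$N^{p/2}\rho_n^p\asymp h^{d(1-p/2)}\sum_Q\min\{n^{1-p/2}P(Q),P(Q)^{p/2}\}.$$
For fixed $h$, the right side increases to $A(h)$ as $n\to\infty$. If the series in (ii) converges, Hölder's inequality within each unit cube shows that $A(h)$ is bounded for $h\le1$. If it diverges, subadditivity of $u\mapsto u^{p/2}$ gives $A(h)=\infty$ for all $h\le1$. Then $N^{1/2}\rho_n\to\infty$ when $h_n$ decreases slowly enough. ■

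Two examples illustrate Proposition 2 when $nh^d\to\infty$.

- Let $p>2$, and let $f$ be proportional to $|x|^{-a}$ on the unit ball and 0 elsewhere, with $2d/p<a<d$. Then $r_nS_n$ converges if and only if $r_n=o_{\mathbb P}(\sqrt{nh^d}\,h^{a/2-d/p})$.
- Let $p<2$ and $f(x)\asymp(1+|x|)^{-b}$, with $d<b<2d/p$. Then $r_nS_n$ converges if and only if $r_n=o_{\mathbb P}((nh^d)^{1-d/(bp)})$.

## Appendix: auxiliary results and their proofs

An *averaging operator* is a map
$$\Pi g=\sum_{j=1}^J\frac{\mathbb 1_{A_j}}{\mu(A_j)}\int_{A_j}g\,d\mu,$$
where the $A_j$ are disjoint Borel sets with $0<\mu(A_j)<\infty$. The first lemma records two standard properties of these maps.

**Lemma 1.**

(i) *There are averaging operators $\Pi_l$ converging to the identity uniformly on compact subsets of $L^p(\mu)$. In particular, if $(Y_n)$ is tight, then $\sup_n\mathbb P(\|(I-\Pi_l)Y_n\|>\epsilon)\to0$ as $l\to\infty$, for each $\epsilon>0$.*

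(ii) *For each averaging operator $\Pi$ there is $C_\Pi$ such that $|\Pi K_h(\cdot-y)|\le C_\Pi$ for all $h$ and $y$, and $\mathbb E\|\Pi S_n\|\le C_\Pi/\sqrt n$.*

**Proof of Lemma 1.** Build $\Pi_l$ from the dyadic cubes of side $2^{-l}$ in $[-l,l)^d$ that have positive $\mu$-measure. These operators are contractions, and they converge to the identity on the dense set of continuous functions with compact support. This gives (i).

For (ii), note that $|\int_{A_j}K_h(x-y)\,d\mu(x)|\le\|w\|_\infty\|K\|_1$. This proves the first bound. It also shows that each coefficient of $\Pi S_n$ is a mean of $n$ independent, centred, uniformly bounded variables, which proves the second. ■

The second lemma is a known Orlicz form of the inequality of Rosenthal (1970); see Latała (1997) for sharper results of this kind. We include a short proof.

**Lemma 2.** *Let $\zeta,\zeta_1,\ldots,\zeta_n$ be independent and identically distributed real variables with $\mathbb E|\zeta|^p<\infty$. Let $s=\inf\{t>0:n\mathbb E\Phi(|\zeta|/t)\le1\}$. Then $\mathbb E|\sum_i\varepsilon_i\zeta_i|^p\asymp s^p$, with constants depending only on $p$.*

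**Proof of Lemma 2.** The case $\zeta=0$ is trivial, so we may scale to $s=1$. Then
$$a=n\mathbb E\zeta^2\mathbb 1_{\{|\zeta|\le1\}}\quad\text{and}\quad b=n\mathbb E|\zeta|^p\mathbb 1_{\{|\zeta|>1\}}$$
satisfy $a+b=1$. By Khintchine's inequality, the moment has the order of $\mathbb ET^{p/2}$, where $T=\sum_i\zeta_i^2$.

If $p\ge2$, then $n\mathbb E\zeta^2\le1$ and $n\mathbb E|\zeta|^p\le1$, so Rosenthal's inequality gives the upper bound. The lower bound follows from $\mathbb ET^{p/2}\ge\max(a^{p/2},b)$.

If $p<2$, subadditivity and Jensen's inequality give $\mathbb ET^{p/2}\le a^{p/2}+b\le2$. So $T-\zeta_i^2$, which is independent of $\zeta_i$, is at most 16 with probability at least $1/2$. Consequently,
$$\mathbb ET^{p/2}=\sum_i\mathbb E\big(\zeta_i^2T^{p/2-1}\mathbb 1_{\{T>0\}}\big)\ge\frac n2\,\mathbb E\big(\zeta^2(\zeta^2+16)^{p/2-1}\big)\ge\frac{17^{p/2-1}}2.$$
This is the lower bound. ■

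The third lemma quotes three published results. Parts (i) and (ii) are due to Hoffmann-Jørgensen (1974) and Kanter (1976); see Ledoux and Talagrand (1991), Chapter 6. For (iii), see Chapter 10 of that book, or van der Vaart and Wellner (1996), p. 92.

**Lemma 3.** *Let $Y_1,\ldots,Y_m$ be independent symmetric random elements of a separable Banach space, with sum $T$, and let $t>0$.*

(i) *If $\|Y_i\|\le b$ for all $i$ and $\mathbb P(\|T\|>t)\le\theta_p:=(8\cdot3^p)^{-1}$, then $\mathbb E\|T\|^p\le2\cdot3^p(b^p+t^p)$.*

(ii) *We have $\mathbb P(\|T\|\le t)\le\frac32\big(1+\sum_i\mathbb P(\|Y_i\|>t)\big)^{-1/2}$.*

(iii) *A bounded centred random element $Z$ of $L^p(\mu)$, $1\le p<\infty$, with $\int(\mathbb EZ(x)^2)^{p/2}\,d\mu(x)<\infty$ satisfies the central limit theorem in $L^p(\mu)$. The Gaussian limit has the covariance of $Z$.*

The final lemma shows that $n^{-1/2}$, the contribution of one observation, and $\|f_n\|/\sqrt n$ are all negligible compared with $\rho_n$.

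**Lemma 4.** *Assume* (H). *Then:*

(i) *$\rho_n\ge c\tau_n$ for large $n$, and $\sqrt n\rho_n\to\infty$;*

(ii) *$\omega_n:=n^{-1}\sup_y\|K_h(\cdot-y)\|=o(\rho_n)$;*

(iii) *$\|f_n\|=o(\sqrt n\rho_n)$.*

**Proof of Lemma 4.** With $\lambda=nP(x-hD)$, we have
$$n\mathbb E\Phi\big(|K_h(x-X)|/(nt)\big)\ge\lambda\Phi\big(\kappa/(Nt)\big).$$
Since $1/\Phi^{-1}(1/\lambda)=\psi(\lambda)^{1/p}$ for $\lambda>0$, it follows that
$$\sigma_n(x)^p\ge(\kappa/N)^p\,\psi(nP(x-hD)).\tag{10}$$
The function $h^{-d}P(x-hD)=\int_Df(x-hu)\,du$ converges to $|D|f$ in $L^1(\mathbb R^d)$, hence in $L^1(\mu)$. By (H), there is $\gamma>0$ such that, for large $n$, $nP(x-hD)\ge\gamma N$ on a set of $\mu$-measure at least $\gamma$. Integrating (10) gives $\rho_n\ge c\tau_n$. Since $\sqrt n\tau_n\ge\min(h^{-d/2},\sqrt n)$, part (i) follows.

Next, $\omega_n\le Ch^{d/p}/N$. So $\omega_n/\tau_n$ is at most $Ch^{d/p}$ if $N\ge1$, and at most $Cn^{-1/p}$ if $N<1$. This proves (ii).

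For (iii), fix $M>0$ and write $\zeta=K_h(x-X)$ and $s=n\sigma_n(x)$. By the definition of $\sigma_n$, for almost every $x$,
$$\mathbb E\zeta^2\mathbb 1_{\{|\zeta|\le s\}}\le s^2/n,\qquad\mathbb E|\zeta|\mathbb 1_{\{|\zeta|>s\}}\le s/n.$$
The Cauchy–Schwarz inequality and (1) then give
$$\mathbb E|\zeta|\mathbb 1_{\{|\zeta|>M\}}\le\sigma_n(x)\Big(\sqrt{n\,\eta(\|K\|_1/M)}+1\Big).$$
The function $x\mapsto\mathbb E|\zeta|\mathbb 1_{\{|\zeta|\le M\}}$ is bounded by $M$ and has Lebesgue integral at most $\|K\|_1$. Therefore
$$\frac{\|f_n\|}{\sqrt n\rho_n}\le\sqrt{\eta(\|K\|_1/M)}+\frac1{\sqrt n}+\frac{(\|w\|_\infty M^{p-1}\|K\|_1)^{1/p}}{\sqrt n\rho_n}.$$
Let $n\to\infty$, using (i), and then $M\to\infty$. ■

## References

Bretagnolle, J., Huber, C. (1979) Estimation des densités: risque minimax, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **47**: 119–137.

Csörgő, M., Horváth, L. (1988) Central limit theorems for $L_p$-norms of density estimators, *Probability Theory and Related Fields* **80**: 269–291.

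Giné, E., Nickl, R. (2008) Uniform central limit theorems for kernel density estimators, *Probability Theory and Related Fields* **141**: 333–387.

Goldenshluger, A., Lepski, O. (2011) Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality, *Annals of Statistics* **39**: 1608–1632.

Hoffmann-Jørgensen, J. (1974) Sums of independent Banach space valued random variables, *Studia Mathematica* **52**: 159–186.

Kanter, M. (1976) Probability inequalities for convex sets and multidimensional concentration functions, *Journal of Multivariate Analysis* **6**: 222–236.

Latała, R. (1997) Estimation of moments of sums of independent real random variables, *Annals of Probability* **25**: 1502–1513.

Ledoux, M., Talagrand, M. (1991) *Probability in Banach spaces: Isoperimetry and processes*, Berlin: Springer.

Mason, D.M. (2009) Risk bounds for kernel density estimators, *Zapiski Nauchnykh Seminarov POMI* **363**: 66–104.

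Nishiyama, Y. (2011) Impossibility of weak convergence of kernel density estimators to a non-degenerate law in $L_2(\mathbb R^d)$, *Journal of Nonparametric Statistics* **23**: 129–135.

Parzen, E. (1962) On estimation of a probability density function and mode, *Annals of Mathematical Statistics* **33**: 1065–1076.

Rosenblatt, M. (1956) Remarks on some nonparametric estimates of a density function, *Annals of Mathematical Statistics* **27**: 832–837.

Rosenthal, H.P. (1970) On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables, *Israel Journal of Mathematics* **8**: 273–303.

Ruymgaart, F.H. (1998) A note on weak convergence of density estimators in Hilbert spaces, *Statistics* **30**: 331–343.

Stupfler, G. (2014) On the weak convergence of kernel density estimators in $L^p$ spaces, *Journal of Nonparametric Statistics* **26**: 721–735.

Stupfler, G. (2016) On the weak convergence of the kernel density estimator in the uniform topology, *Electronic Communications in Probability* **21**(17): 1–13.

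Van der Vaart, A.W. (1994) Weak convergence of smoothed empirical processes, *Scandinavian Journal of Statistics* **21**: 501–504.

Van der Vaart, A.W., Wellner, J.A. (1996) *Weak convergence and empirical processes*, New York: Springer.

Wiener, N. (1932) Tauberian theorems, *Annals of Mathematics* **33**: 1–100.
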